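# A Second-Moment Proof of the Rates of Convergence for Functional ANOVA Models in Generalized Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang (1996) showed that, in generalized regression, maximum likelihood over a linear space of dimension $N_n$ and approximation error $\rho$ has integrated squared error $O_P(N_n/n+\rho^2)$. We give a short, self-contained proof under his hypotheses. The curvature of the log-likelihood is bounded by one explicit weight, which may be negative but has positive conditional mean. The variance formula for a sample mean then controls the score, the curvature and the empirical norm. The rates for the ANOVA components follow from one further deterministic inequality.

*Mathematics Subject Classification.* Primary 62G05; secondary 62G20.

*Key words and phrases.* Concavity, exponential family, interaction, maximum likelihood, rate of convergence, tensor product.

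## 1. Introduction

Generalized regression extends least squares to binary, count and other responses. An unknown predictor function is fitted by maximizing a concave log-likelihood over a finite-dimensional space $G$. The main theorem of Huang (1996), his Theorem 2.1, bounds the error of this fit in both the theoretical and the empirical $L_2$ norm. It permits general spaces $G$, noncanonical links, a restricted parameter interval and a misspecified model, and it requires only two conditional moments of the response. His Theorem 2.2 carries the bound over to main effects and interactions. The purpose of this paper is to simplify the proofs.

The main difficulty is to bound the curvature of the sample log-likelihood from below. For a noncanonical link, the curvature contributed by an observation depends on the response. It can be unbounded, and it can vanish, as it does for a zero count in Poisson regression with the identity link. Huang keeps only the observations whose responses lie in a suitable compact interval, which he constructs in three separate cases. He then conditions on this subsample and applies a norm-equivalence theorem, proved by chaining in Huang (1998a).

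Rates for spline spaces had been obtained by Stone (1986, 1994) and Hansen (1994). Huang (2001) and Huang and Su (2021) extended the theory to other concave models, treating the curvature bound as a condition to be checked in each model. Two general methods avoid chaining. Van de Geer (2002, 2007) localizes by convexity, after which symmetrization and the Ledoux–Talagrand contraction theorem can control the likelihood process. Gauss and Nagler (2024) assume a matrix majorant for the Jacobian that is negative definite on average, and control it by truncation and matrix concentration.

The proof below needs no case analysis, subsample, truncation, chaining, contraction or concentration inequality. We subtract $\epsilon(1+|Y|)$ from the curvature at a fixed function. The result is a lower bound for the curvature at all nearby functions. It is sometimes negative, but this is harmless, because a variance calculation does not depend on signs. Moreover, this is the same calculation that the statement about the empirical norm already calls for. A single deterministic lemma then gives existence, uniqueness and the error bound for both the population and the sample maximizer.

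Several ingredients are borrowed. The second-moment bound for Gram matrices is used by Newey (1997). Hirano, Imbens and Ridder (2003) apply it to series logit estimates, where the curvature does not involve the response. The bound on the score and the split into approximation and estimation error are Huang's. Localization by concavity is classical; see Hjort and Pollard (1993). Our weight is an explicit scalar instance of the majorants of Gauss and Nagler. What we add is the choice of weight and the resulting reduction of the whole theorem to one variance calculation.

For the ANOVA components, Huang uses two lemmas of Stone (1994) and two from his own work on regression. We replace all four by Lemma 5.1. It combines the projections of Hoeffding (1948) with Stone's idea of working downward from maximal sets. For other treatments of the theoretical decomposition, see Chastaing, Gamboa and Prieur (2012) and Ferrere et al. (2026).

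Section 2 states the results, including a necessary correction to the growth conditions printed in Huang's Theorem 2.2. Section 3 proves three short lemmas, and Sections 4 and 5 prove the theorems. None of the works cited is invoked in a proof. References to Huang's statements follow the 1996 report rather than its journal version, Huang (1998b).

## 2. Statement of Results

### 2.1. Model assumptions

Let $X$ take values in a compact subset $\mathcal X$ of a Euclidean space, and let $Y$ be real valued. Let $B$ and $C$ be twice continuously differentiable on an open interval $\mathcal I$, and put
$$m(\xi,y)=B(\xi)y-C(\xi).$$
Primes denote derivatives in $\xi$. We assume that, for some interval $S$ with interior $\mathring S$,
$$P(Y\in S)=1\qquad\text{and}\qquad m''(\xi,y)<0\quad\text{for }\xi\in\mathcal I,\ y\in\mathring S. \tag{1}$$
We also assume that, for some compact interval $S_1\subset\mathring S$ and some constant $D$,
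$$\mu(x):=E(Y\mid X=x)\in S_1\qquad\text{and}\qquad \operatorname{var}(Y\mid X=x)\le D,\qquad x\in\mathcal X. \tag{2}$$

These assumptions are contained in those of Huang's Section 2.1, where $\mu=(C'/B')\circ\eta$ for the true predictor function $\eta$. His additional assumption at an endpoint of $S$ will not be needed.

### 2.2. Maximum likelihood estimation

Write $E_n$ for the average over $n$ independent copies of $(X,Y)$. Inside $E$ and $E_n$, a function $h$ on $\mathcal X$ stands for $h(X)$. The theoretical and empirical inner products are $\langle f,h\rangle=E(fh)$ and $\langle f,h\rangle_n=E_n(fh)$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. The supremum norm on $\mathcal X$ is $\|\cdot\|_\infty$.

Fix a linear space $H$ of measurable functions on $\mathcal X$. Let $G\subset H$ be a nonrandom linear space of bounded functions, depending on $n$, with dimension $1\le N_n<\infty$. Denote by $H^*$ and $G^*$ the sets of members of $H$ and $G$ with range in some compact subinterval of $\mathcal I$. The log-likelihood and its expectation are
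$$\ell(h)=E_n\,m(h,Y),\qquad \Lambda(h)=E\,m(h,Y),\qquad h\in H^*.$$

By (1) and continuity, $m''\le0$ on $\mathcal I\times S$, so $\Lambda$ and (almost surely) $\ell$ are concave. For $\xi$ in a compact set, $m$, $m'$ and $m''$ are bounded by a multiple of $1+|y|$. This justifies every differentiation under $E$ below.

Let $\hat\eta$ and $\bar\eta$ denote the maximizers of $\ell$ and $\Lambda$ over $G^*$. Their existence is part of what is to be proved.

### 2.3. The general theorem

We write $T_n=O_P(a_n)$ if $\lim_{t\to\infty}\limsup_nP(|T_n|>ta_n)=0$. "With high probability" means with probability tending to one.

**Condition 1.** $\Lambda$ attains its maximum over $H^*$ at some $\eta^*$.

**Condition 2.** $\|g\|_\infty\le A_n\|g\|$ for all $g\in G$.

**Condition 3.** $\inf_{g\in G}\|g-\eta^*\|_\infty\le\rho$, where $\rho=\rho_n\to0$.

**Theorem 2.1.** *Assume Conditions 1–3, with $A_n^2N_n/n\to0$ and $A_n\rho\to0$. Then $\bar\eta$ exists and is unique for large $n$, and $\hat\eta$ exists and is unique with high probability. Moreover,*
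$$\|\hat\eta-\bar\eta\|^2=O_P(N_n/n),\qquad \|\hat\eta-\bar\eta\|_n^2=O_P(N_n/n),$$
$$\|\bar\eta-\eta^*\|^2=O(\rho^2),\qquad \|\bar\eta-\eta^*\|_n^2=O_P(\rho^2).$$
*Hence $\|\hat\eta-\eta^*\|^2$ and $\|\hat\eta-\eta^*\|_n^2$ are both $O_P(N_n/n+\rho^2)$.*

**Remark 1.** Huang remarks that $A_n\rho=O(1)$ suffices in place of $A_n\rho\to0$ when $\mathcal I=\mathbb R$. We prove this in Section 4.3.

### 2.4. Functional ANOVA models

Now let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_L$. Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,L\}$ that is closed under taking subsets. For $s\in\mathcal S$, let $H_s$ consist of the square-integrable functions of $(x_l)_{l\in s}$.

For each $l$, let $G_l$ be a finite-dimensional space of bounded measurable functions on $\mathcal X_l$ that contains the constants. Let $G_s$ be the tensor product of the $G_l$, $l\in s$, and let $N_s$ be its dimension. Both $H_\emptyset$ and $G_\emptyset$ consist of the constants. Take $H=\sum_{s\in\mathcal S}H_s$ and $G=\sum_{s\in\mathcal S}G_s$.

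**Condition 4.** $X$ has a density $f_X$ with $0<\inf_{\mathcal X}f_X\le\sup_{\mathcal X}f_X<\infty$.

In the *theoretical ANOVA decomposition* $\eta^*=\sum_s\eta_s^*$, each $\eta^*_s\in H_s$ is orthogonal under $\langle\cdot,\cdot\rangle$ to all $H_r$ with $r\subsetneq s$. The *empirical ANOVA decompositions* $\hat\eta=\sum_s\hat\eta_s$ and $\bar\eta=\sum_s\bar\eta_s$ are defined in the same way from the spaces $G_s$ and $\langle\cdot,\cdot\rangle_n$. Section 5 shows that these decompositions exist and are unique, the empirical ones with high probability.

**Condition 2′.** $\|g\|_\infty\le A_s\|g\|$ for all $g\in G_s$ and $s\in\mathcal S$.

**Condition 3′.** $\inf_{g\in G_s}\|g-\eta_s^*\|_\infty\le\rho_s\to0$ for all $s\in\mathcal S$.

**Theorem 2.2.** *Assume Conditions 1, 2′, 3′ and 4, with $A_s^2N_r/n\to0$ and $A_s\rho_r\to0$ for all $r,s\in\mathcal S$. Then, for each $s\in\mathcal S$,*
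$$\|\hat\eta_s-\bar\eta_s\|^2=O_P\Big(\sum_{r\in\mathcal S}\frac{N_r}{n}\Big),$$
$$\|\bar\eta_s-\eta_s^*\|^2+\|\hat\eta_s-\eta_s^*\|^2=O_P\Big(\sum_{r\in\mathcal S}\frac{N_r}{n}+\sum_{r\in\mathcal S}\rho_r^2\Big).$$
*The same bounds hold for $\|\cdot\|_n$.*

**Remark 2.** The 1996 report prints the two growth conditions only for $r=s$. Its proof passes through the hypotheses of Theorem 2.1, which call for all pairs. The distinction does not affect its spline example, and we claim no priority for the correction. It is necessary in general, as the following example shows.

**Example.** Let $f_X(x)=(2+x_1x_2)/8$ on $[-1,1]^2$. Given $X$, let $Y$ be normal with mean $X_2$ and variance one. Use the additive model with $m(\xi,y)=\xi y-\xi^2/2$ and $\mathcal I=(-2,2)$, so that $\eta^*(x)=x_2$.

Put $J=\lceil n^{1/7}\rceil$. Let $G_2$ consist of the step functions on $J$ equal intervals, and let $G_1$ be spanned by $1$ and
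$$\psi(x_1)=x_1+J^3\,\mathbf 1\{|x_1|\le J^{-6}\}.$$
We may take $(A_s,N_s,\rho_s)$ to be $(1,1,1/n)$, $(O(J^3),2,1/n)$ and $(J^{1/2},J,1/J)$ for $s=\emptyset$, $\{1\}$ and $\{2\}$. The growth conditions therefore hold for $r=s$.

If $\bar\eta$ exists, it is the orthogonal projection of $\eta^*$ on $G$, because $G^*$ is open in $G$. Let $e$ be the residual of $\eta^*$ after projection on $G_2$. Then $E(e)=0$ and $E(X_2e)=\|e\|^2=1/(3J^2)$, so
$$\langle e,\psi\rangle=\tfrac12E(X_1\psi)E(X_2e)=1/(18J^2).$$
Since $\|\psi\|^2=4/3$, the coefficient of $\psi$ in $\bar\eta$ is $\langle e,\psi\rangle/\operatorname{dist}(\psi,G_2)^2\ge1/(24J^2)$. Thus $\bar\eta$ has a jump of at least $J/24$, which eventually exceeds the length of $\mathcal I$. So $\bar\eta$ does not exist for large $n$.

## 3. Preliminaries

Condition 2 is assumed throughout this section. The first lemma is the only stochastic estimate we need. For a function $T$ of $(X,Y)$ and $k=1,2$, put
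$$Z_k(T)=\sup\big\{|(E_n-E)(Tu^k)|:\ u\in G,\ \|u\|\le1\big\}.$$

**Lemma 3.1.** *If $E(T^2\mid X)\le M$, then*
$$E\,Z_1(T)^2\le MN_n/n\qquad\text{and}\qquad E\,Z_2(T)^2\le MA_n^2N_n/n.$$

*Proof.* Let $\phi$ be the column vector formed by an orthonormal basis of $G$. Let $|\cdot|$ denote the Euclidean norm of a vector or of the entries of a matrix. Then $E|\phi|^2=N_n$. Condition 2, applied to the function $\phi(x)^{\mathsf T}\phi(\cdot)$ at the point $x$, gives $|\phi(x)|\le A_n$.

Set $\Phi_1=\phi$ and $\Phi_2=\phi\phi^{\mathsf T}$, so that $|\Phi_k|=|\phi|^k$. Writing $u=\beta^{\mathsf T}\phi$ with $|\beta|\le1$, we get $Z_k(T)\le|(E_n-E)(T\Phi_k)|$ from the Cauchy–Schwarz inequality. Summing the variances of the entries yields
$$E\,Z_k(T)^2\le n^{-1}E\big(T^2|\phi|^{2k}\big)\le MA_n^{2k-2}N_n/n.\qquad\square$$

In particular, take $T=1$. If $A_n^2N_n/n\to0$, then by Markov's inequality, with high probability,
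$$\tfrac12\|u\|^2\le\|u\|_n^2\le2\|u\|^2,\qquad u\in G. \tag{3}$$

Next fix a compact interval $\mathcal K\subset\mathcal I$. For a function $g$ with range in $\mathcal K$, define
$$V_g=m'(g(X),Y),\qquad W_g=-m''(g(X),Y)-\epsilon(1+|Y|),$$
where $\epsilon$ is chosen in the next lemma. By (2), $E(V_g^2\mid X)$ and $E(W_g^2\mid X)$ are bounded uniformly over such $g$.

**Lemma 3.2.** *There are $c,\epsilon,\delta>0$ such that $\mathcal K+[-\delta,\delta]\subset\mathcal I$ and, for every $g$ with range in $\mathcal K$,*
$$E(W_g\mid X)\ge2c\qquad\text{and}\qquad m''(g(X)+t,Y)\le-W_g\quad\text{for }|t|\le\delta. \tag{4}$$

*Proof.* Let $3c>0$ be the minimum of $-m''$ on $\mathcal K\times S_1$. Using (2), choose $\epsilon$ with $\epsilon E(1+|Y|\mid X)\le c$. Since $m''$ is affine in $y$,
$$E(W_g\mid X)\ge-m''(g(X),\mu(X))-c\ge2c.$$
By uniform continuity, there is a $\delta$ such that a step of at most $\delta$ from a point of $\mathcal K$ stays in $\mathcal I$ and changes each of $B''$ and $C''$ by at most $\epsilon$. Such a step changes $m''(\cdot,Y)$ by at most $\epsilon(1+|Y|)$. $\square$

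The third lemma is deterministic. In it, $(Q,F)$ stands for either $(E,\Lambda)$ or $(E_n,\ell)$.

**Lemma 3.3.** *Let $g\in G$ have range in $\mathcal K$, and let $0\le b<c\delta/(2A_n)$. Suppose that*
$$|Q(V_gu)|\le b\|u\|\qquad\text{and}\qquad Q(W_gu^2)\ge c\|u\|^2,\qquad u\in G. \tag{5}$$
*Then $F$ has a unique maximizer $\tilde g$ on $G^*$, and $\|\tilde g-g\|\le2b/c$.*

*Proof.* Consider the compact ball $\{h\in G:\|h-g\|\le\delta/A_n\}$. Each $h$ in it satisfies $\|h-g\|_\infty\le\delta$ and so lies in $G^*$. By (4) and (5), the second derivative of $F$ at $h$ in a direction $u\in G$ is
$$Q\big[m''(h,Y)u^2\big]\le-Q(W_gu^2)\le-c\|u\|^2.$$
Hence $F$ has a unique maximizer $\tilde g$ on the ball, and Taylor's theorem gives
$$0\le F(\tilde g)-F(g)\le b\|\tilde g-g\|-\tfrac c2\|\tilde g-g\|^2.$$
Thus $\|\tilde g-g\|\le2b/c<\delta/A_n$, and $\tilde g$ is interior to the ball. A strict local maximizer of a concave function is its unique global maximizer. $\square$

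## 4. Proof of Theorem 2.1

Choose a compact interval $\mathcal K\subset\mathcal I$ whose interior contains the closure of the range of $\eta^*$. We apply Lemma 3.3 twice.

### 4.1. Approximation error

If $u\in H$ is bounded, then $\eta^*+tu\in H^*$ for small $|t|$. Condition 1 therefore gives
$$E(V_{\eta^*}u)=0. \tag{6}$$
Since $G$ is finite-dimensional, some $g^*\in G$ satisfies $\|g^*-\eta^*\|_\infty\le\rho$. Its range lies in $\mathcal K$ for large $n$. Let $M$ be the maximum of $|m''|$ on $\mathcal K\times S_1$. By (6) and the mean value theorem,
$$|E(V_{g^*}u)|=\big|E\{[m'(g^*,\mu)-m'(\eta^*,\mu)]u\}\big|\le M\rho\|u\|,\qquad u\in G.$$
Also $E(W_{g^*}u^2)\ge2c\|u\|^2$ by (4).

As $A_n\rho\to0$, Lemma 3.3 applies for large $n$ with $Q=E$, $g=g^*$ and $b=M\rho$. So $\bar\eta$ exists, is unique, and satisfies $\|\bar\eta-g^*\|\le2M\rho/c$. It follows that
$$\|\bar\eta-\eta^*\|=O(\rho)\qquad\text{and}\qquad\|\bar\eta-\eta^*\|_\infty\le\rho+2MA_n\rho/c\to0.$$
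In particular, $\bar\eta$ has range in $\mathcal K$ for large $n$. Since $\bar\eta$ is nonrandom, $E\|\bar\eta-\eta^*\|_n^2=\|\bar\eta-\eta^*\|^2$, and hence $\|\bar\eta-\eta^*\|_n^2=O_P(\rho^2)$.

### 4.2. Estimation error

Because $\bar\eta$ maximizes $\Lambda$ on the open subset $G^*$ of $G$, we have $E(V_{\bar\eta}u)=0$ for $u\in G$. Together with (4), this gives
$$|E_n(V_{\bar\eta}u)|\le Z_1(V_{\bar\eta})\|u\|,\qquad E_n(W_{\bar\eta}u^2)\ge\big[2c-Z_2(W_{\bar\eta})\big]\|u\|^2,\qquad u\in G.$$
By Lemma 3.1, both $A_nZ_1(V_{\bar\eta})$ and $Z_2(W_{\bar\eta})$ have second moment $O(A_n^2N_n/n)=o(1)$. So, with high probability, Lemma 3.3 applies with $Q=E_n$, $g=\bar\eta$ and $b=Z_1(V_{\bar\eta})$. Then $\hat\eta$ exists, is unique, and satisfies
$$\|\hat\eta-\bar\eta\|^2\le4c^{-2}Z_1(V_{\bar\eta})^2=O_P(N_n/n).$$
By (3), the same rate holds in the empirical norm. The bounds for $\hat\eta-\eta^*$ follow from the triangle inequality, and Theorem 2.1 is proved. $\square$

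### 4.3. The extension in Remark 1

Suppose that $\mathcal I=\mathbb R$ and $A_n\rho=O(1)$. By (1), (2), (6) and Taylor's theorem, there are $c_1,c_2>0$ such that
$$c_1\|e\|^2\le\Lambda(\eta^*)-\Lambda(\eta^*+e)\le c_2\|e\|^2\qquad\text{for }e\in H,\ \|e\|_\infty\le1.$$
Take $n$ so large that $\rho\le1$, and let $g\in G$ satisfy $\Lambda(g)\ge\Lambda(g^*)$. Put $e=g-\eta^*$ and $\theta=1/(1+\|e\|_\infty)$, a rescaling of the kind used by van de Geer (2007). Concavity gives
$$c_1\theta^2\|e\|^2\le\Lambda(\eta^*)-\Lambda(\eta^*+\theta e)\le\theta[\Lambda(\eta^*)-\Lambda(g)]\le\theta c_2\rho^2.$$
Since $\|e\|_\infty\le\rho+A_n(\rho+\|e\|)$, we obtain $\|e\|^2=O(\rho^2+\rho\|e\|)$. Hence $\|e\|=O(\rho)$ and $\|e\|_\infty=O(1)$, uniformly over such $g$.

These $g$ therefore form a compact set, and the strictly concave function $\Lambda$ has a unique maximizer $\bar\eta$ on $G^*=G$. It satisfies $\|\bar\eta-\eta^*\|=O(\rho)$ and has range in a compact interval that does not depend on $n$. With this interval as $\mathcal K$, the last sentence of Section 4.1 and all of Section 4.2 apply unchanged. $\square$

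## 5. Proof of Theorem 2.2

Let $\Pi_l$ average a function over $x_l$ with respect to the uniform distribution on $\mathcal X_l$. These operators are commuting orthogonal projections for Lebesgue measure on $\mathcal X$. Hence
$$\Delta_s=\prod_{l\in s}(I-\Pi_l)$$
is also an orthogonal projection for that measure. By Condition 4, $\|\Delta_sh\|\le\kappa\|h\|$ with $\kappa=(\sup f_X/\inf f_X)^{1/2}$.

Let $(U_s)$ be either of the families $(H_s)$ and $(G_s)$, where members of $H$ that agree almost everywhere are identified. Put $U=\sum_sU_s$ and $U_s^-=\sum_{r\subsetneq s}U_r$, with $U_\emptyset^-=\{0\}$. The operator $\Pi_l$ maps $U_r$ into $U_{r\setminus\{l\}}\subset U_r$, and it is the identity on $U_r$ when $l\notin r$. Therefore
$$\Delta_sU\subset U,\qquad(I-\Delta_s)U_s\subset U_s^-,\qquad\Delta_sU_r=\{0\}\ \text{ unless }r\supseteq s. \tag{7}$$

**Lemma 5.1.** *Let $(\cdot,\cdot)$ be a positive semidefinite inner product on $U$, with seminorm $|\cdot|$. Suppose that $|\Delta_su|\le\gamma|u|$ for all $u\in U$ and $s\in\mathcal S$, where $\gamma\ge1$. Let $d=\sum_sd_s$ with $d_s\in U_s$, and suppose that, for some $\tau\ge0$,*
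$$|(d_s,v)|\le\tau|v|,\qquad v\in U_s^-,\ s\in\mathcal S. \tag{8}$$
*Then $\sum_s|d_s|\le(1+\gamma)^{\#\mathcal S}(|d|+\tau)$.*

*Proof.* By (7), $v=d_s-\Delta_sd_s$ belongs to $U_s^-$. Hence
$$|\Delta_sd_s|^2=|d_s-v|^2\ge|d_s|^2-2\tau|v|+|v|^2\ge|d_s|^2-\tau^2.$$
Again by (7), $\Delta_sd_s=\Delta_s\big(d-\sum_{r\supsetneq s}d_r\big)$. Thus
$$|d_s|\le\tau+|\Delta_sd_s|\le\gamma\Big(\tau+|d|+\sum_{r\supsetneq s}|d_r|\Big).$$
Start from $\tau+|d|$ and add the terms $|d_s|$ one at a time, in order of decreasing $\#s$. Each addition multiplies the total by at most $1+\gamma$. $\square$

*The decompositions.* By (7), $U_s^-=U_s\cap\ker\Delta_s$, so $U_s^-$ is closed. Given any representation $u=\sum_su_s$, go through $\mathcal S$ in order of decreasing $\#s$. At each step, subtract from $u_s$ its projection on $U_s^-$ and distribute that projection among the lower-order terms. This produces a decomposition satisfying (8) with $\tau=0$. For $U=H$ it is the theoretical ANOVA decomposition. Lemma 5.1, applied to the difference of two such decompositions, shows that it is unique.

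Apply the same construction to $g\in G$, using the theoretical inner product. Condition 2′ and Lemma 5.1 give
$$\|g\|_\infty\le\sum_sA_s\|g_s\|\le(1+\kappa)^{\#\mathcal S}\big(\max_sA_s\big)\|g\|.$$
Thus Condition 2 holds with $A_n=O(\max_sA_s)$. Also $N_n\le\sum_sN_s$, and Condition 3 holds with $\rho=\sum_s\rho_s$. So Theorem 2.1 applies.

From now on we work on the event where $\hat\eta$ exists and (3) holds. On this event $\|\cdot\|_n$ is a norm on $G$, and $\|\Delta_sg\|_n\le2\kappa\|g\|_n$ for $g\in G$. Hence Lemma 5.1 applies to $\langle\cdot,\cdot\rangle_n$ with $\gamma=2\kappa$, and the empirical decompositions exist and are unique.

*Estimation error.* Take $d_s=\hat\eta_s-\bar\eta_s$ and $\tau=0$. Lemma 5.1 and Theorem 2.1 give $\|\hat\eta_s-\bar\eta_s\|_n^2=O_P(N_n/n)$. By (3), the same holds for $\|\cdot\|$.

*Approximation error.* Choose $g_s^*\in G_s$ with $\|g_s^*-\eta_s^*\|_\infty\le\rho_s$. In particular, the fixed function $\eta_s^*$ is bounded. Take $d_s=\bar\eta_s-g_s^*$. For $v\in G_s^-$ we have $\langle\bar\eta_s,v\rangle_n=0$ and $\langle\eta_s^*,v\rangle=0$, so
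$$\langle d_s,v\rangle_n=\langle\eta_s^*-g_s^*,v\rangle_n-(E_n-E)(\eta_s^*v).$$
By (3) and Lemma 3.1, (8) therefore holds with
$$\tau=\rho+\sqrt2\,\max_sZ_1(\eta_s^*)=O_P\big(\rho+\sqrt{N_n/n}\big).$$
Moreover, $\|d\|_n\le\|\bar\eta-\eta^*\|_n+\rho=O_P(\rho)$. Lemma 5.1 and (3) now show that $\|d_s\|_n$ and $\|d_s\|$ are $O_P(\rho+\sqrt{N_n/n})$.

Since $\bar\eta_s-\eta_s^*$ differs from $d_s$ by at most $\rho_s$ in the supremum norm, it obeys the same bounds. The triangle inequality gives the bounds for $\hat\eta_s-\eta_s^*$. Finally, $N_n\le\sum_rN_r$ and $\rho^2\le(\#\mathcal S)\sum_r\rho_r^2$, which puts the rates in the stated form. $\square$
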